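# The complexity of posterior sampling in envelope quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian envelope models gain efficiency by placing the regression coefficients in an unknown reducing subspace, at the price of a posterior that is not log-concave. We study the cost of sampling this posterior. We assume a fixed envelope dimension, spherical inverse Wishart priors, and bounded ranges for the low-dimensional parameters. Time is measured against the sample size $n$, the number of predictors $p$, and the magnitudes of the inputs. For every concave Lipschitz log-likelihood, including the asymmetric Laplace, Tobit and logistic ones, we give a sampler whose running time is polynomial in these quantities and in the Bayes factor of an explicit ridge model against the envelope model. Sampling therefore takes polynomial time on average under the Bayesian model, with no condition on $p/n$, eigenvalue gaps or signal strength. Some restriction on the data is needed, because sampling is NP-hard for quantile regression with a one-dimensional envelope. Under a uniform prior on the envelope, polynomial time also suffices for every data set under the normal likelihood. It suffices with high probability for quantile regression with normal predictors, smooth misspecified errors and $p\le n^{1/10}$.

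*Key words and phrases:* Bayes factor; Computational complexity; Envelope model; Log-concave sampling; Quantile regression; Tobit quantile.

## 1. Introduction

An envelope model [11] reduces estimation variance by separating the variation that matters for a regression from the variation that does not. Its predictor version is the population model behind partial least squares [10], and it was extended to conditional quantiles in [12]. Lee, Chakraborty and Su [19] introduced Bayesian envelope quantile regression (BEQR) and a censored version of it. They proved that their samplers are Harris ergodic, and asked whether the approach extends to generalized linear models.

Harris ergodicity, also the guarantee in [9, 16], does not say how long a sampler must run. The difficulty is that, when the envelope has dimension $u$, each choice of $u$ sample eigenvectors is a critical point of the predictor likelihood. The response must decide among these subspaces, and among a continuum of others when eigenvalues are close. Variational methods [17] replace the posterior by an approximation. The general mixing bounds of [7] require an approximately normal posterior. Bingham distributions on a sphere can be sampled in polynomial time [13], but that result allows no general likelihood factor. We know of no polynomial-time guarantee for an envelope posterior with a growing number of predictors.

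In this article, we give such a guarantee for each fixed $u$. The main step holds for every design matrix. Under a uniform prior, the law of the envelope basis given the predictors is, after a slight thickening, dominated up to a polynomial factor by a mixture of polynomially many Gaussian ridge priors (Theorem 1). Enveloping a log-concave regression thus reduces to rejection sampling from ordinary ridge posteriors. The cost is polynomial unless the ridge mixture beats the envelope model by a superpolynomial Bayes factor (Theorem 2), which is improbable for data drawn from the Bayesian model (Corollary 1). This covers BEQR, its censored version, and logistic and probit regression, including $p>n$. It also gives a precise form, for these models, to the folk principle that computational trouble signals a poor model [14].

We then show that the exceptional data sets cannot be removed: sampling the BEQR posterior is NP-hard at $u=1$ (Theorem 3). With normal errors and a uniform prior on the envelope, there are no exceptional data sets (Theorem 4). Finally, we treat the asymmetric Laplace distribution (ALD) as a working likelihood only, for normal predictors and $p\le n^{1/10}$ (Theorem 5). The exponents in our bounds are large and depend on $u$. The results concern complexity, and we do not propose the samplers as practical replacements.

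Several ingredients have precedents. Gaussian-based proposals for Bingham laws appear in [15], and mixtures of log-concave laws are used for posterior sampling in [21]. Volumes are estimated through maximum entropy distributions in [5]. The obstacle to that approach here is that quadratic equations can hold in Gaussian mean and yet have no solution; a sufficient condition for solvability is given in [6]. Our main technical contribution, Lemma 2, needs no such condition, because it sets aside a bounded number of coordinates.

## 2. A review of the BEQR model

Fix $1\le u<p$ and $0<\tau<1$. The model of [19] is

$$
Y_i=\alpha+\beta^T(X_i-\bar X)+\sigma\epsilon_i,\qquad \beta=\Gamma\eta,\qquad
X_i\sim N_p(\mu,\ \Gamma\Omega_1\Gamma^T+\Gamma_\perp\Omega_2\Gamma_\perp^T).
$$

Here $(\Gamma,\Gamma_\perp)$ is orthogonal and $\Gamma$ is $p\times u$. The errors have ALD density $\tau(1-\tau)e^{-\rho_\tau(z)}$, where $\rho_\tau(z)=z(\tau-1\{z<0\})$. With flat priors on $\mu$ and the intercept, centering at $\bar X$ instead of $\mu$ is a change of variables. We take independent proper priors $\Omega_l\sim \mathrm{IW}(\psi_lI,\nu_l)$, $l=1,2$.

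In [19], the envelope is the column space of $(I_u,A^T)^T$, with $A$ matrix normal. As in the illustrations there, we let $A$ have independent $N(0,\kappa)$ entries, with $\kappa\ge1$. We choose the basis $\Gamma$ uniformly within the envelope, and call this the *matrix normal prior*. Under the *uniform prior*, $\Gamma$ has the invariant probability law $d\Gamma$ on $\{\Gamma:\Gamma^T\Gamma=I_u\}$.

In both cases, $\sigma$ is inverse gamma, $\eta\mid\sigma$ is centered normal with covariance proportional to $\sigma I_u$, and $\alpha$ is flat. Unlike [19], we restrict $\xi=(\eta,\alpha,\sigma)$ to a box

$$
\Xi=[-R,R]^{u+1}\times[1/R,R],\qquad R\ge2 .
$$

Put $S=\sum_i(X_i-\bar X)(X_i-\bar X)^T$, $S_l=\psi_lI+S$ and $a_l=(n-1+\nu_l)/2$. Integrate out $\mu,\Omega_1,\Omega_2$, and use $|\Gamma_\perp^TS_2\Gamma_\perp|=|S_2|\,|\Gamma^TS_2^{-1}\Gamma|$. Under the uniform prior, the law of $\Gamma$ given the predictors is then

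$$
\pi_X(d\Gamma)\propto F(\Gamma)\,d\Gamma,\qquad
F(\Gamma)=|\Gamma^TS_1\Gamma|^{-a_1}\,|\Gamma^TS_2^{-1}\Gamma|^{-a_2}.\tag{2.1}
$$

The parameters that were integrated out have conjugate conditional laws, so it suffices to sample $(\Gamma,\xi)$.

## 3. A sampler for log-concave likelihoods

### 3.1 Formulation

We keep the predictor model and allow a general response model. Let $\xi$ consist of $\eta$ and a fixed number of other parameters, and let $d\xi$ be the uniform probability on a box $\Xi$. For any $G\in\mathbb R^{p\times u}$, let $L(\xi,G)$ be the density of the responses, given the centered predictors, when the slope is $G\eta$. If $(\Gamma,\xi)$ has prior density $h$ with respect to $d\Gamma\,d\xi$, its posterior is

$$
\Pi(d\Gamma,d\xi)=Z_{\rm env}^{-1}\,h(\Gamma,\xi)L(\xi,\Gamma)\,\pi_X(d\Gamma)\,d\xi .\tag{3.1}
$$

Norms are Euclidean or Frobenius unless marked otherwise. Let $\mathcal B=\{G:\|G\|\le2\sqrt u\}$. An instance has *size at most* $N\ge2$ if the following hold.

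1. The numbers $n,p,\nu_l,\psi_l,1/\psi_l,\|S\|$ and $\sup_\Xi\|\xi\|$ are at most $N$.
2. We have $h\le N$, and $h$ and $L$ can be evaluated in time $N$.
3. The function $\log L$ is concave in $G$ and is $N$-Lipschitz on $\Xi\times\mathcal B$.

The letters $c,C$ denote constants that may change between occurrences and depend only on $u$ and $\dim\xi$. Our upper bounds count real arithmetic operations, elementary functions, uniform draws and an eigendecomposition of $S$. We write TV for total variation distance.

**Remark 1.** With the other hyperparameters fixed, BEQR has size polynomial in $n,p,\nu_l,\kappa,R$ and the largest centered predictor or response, under either prior (Section S3). The same is true with left, right or two-sided censoring, since the ALD distribution and survival functions have concave Lipschitz logarithms. It is also true for normal, logistic and probit responses.

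### 3.2 Gaussian domination

Use coordinates in which $S=\mathrm{diag}(s_1,\dots,s_p)$. A *ridge law of order* $r$ is a law on $\mathbb R^{p\times u}$ with independent centered normal rows of the following form. The rows in a set $J$, with $|J|\le r$, are standard normal. Each other row has precision matrix

$$
P_j=C_0+(\psi_1+s_j)C_1+(\psi_2+s_j)^{-1}C_2\succ0,\tag{3.2}
$$

where $C_0,C_1,C_2$ are symmetric $u\times u$ matrices. Given $\eta$, the slope $G\eta$ then has a generalized ridge prior, diagonal in the principal component basis.

To compare $\pi_X$ with such laws, we thicken its support. Let $\Gamma(G)=G(G^TG)^{-1/2}$ and $\mathcal S_t=\{G:\|G^TG-I\|\le t\}$. Take $\varepsilon_0=N^{-c_0}$, with $c_0=c_0(u)$ sufficiently large, and define the probability density

$$
f(G)=Z_X^{-1}F\{\Gamma(G)\}\,1\{G\in\mathcal S_{\varepsilon_0}\}.
$$

Lebesgue measure factors into the uniform law of $\Gamma(G)$ and a measure for $G^TG$. Hence $G\sim f$ implies $\Gamma(G)\sim\pi_X$ exactly.

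**Theorem 1.** *There is an $r=r(u)$ with the following property. For every design satisfying condition 1, one can compute in time $N^c$ a list of at most $N^c$ ridge laws of order $r$, with precisions between $N^{-c}I$ and $N^cI$, whose average density $g$ satisfies*

$$
f(G)\le M\,g(G)\quad\text{for all }G,\qquad M=N^c .
$$

The predictors need not be normal, and $S$ may be singular or have repeated eigenvalues. All proofs are in the Supplementary Material.

### 3.3 Rejection sampler

The mixture $g$ does not depend on the responses. It defines a competing model, in which the centered predictors have their marginal law under the uniform prior, $G\sim g$, and $\xi$ is uniform. The Bayes factor of this model against the envelope model is

$$
\mathrm{BF}=Z_{\rm env}^{-1}\int L(\xi,G)\,g(G)\,dG\,d\xi .
$$

Partition $\Xi$ into at most $N^c$ boxes of diameter at most $1/N$. Let $\bar\xi$ be the center of the box containing $\xi$.

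**Algorithm 1.** The inputs are the data, $N$, a budget $K\ge1$ and an accuracy $\varepsilon$.

*Step 1.* Estimate $Z_X$ by importance sampling from $g$. Let $\hat f$ be $f$ with $Z_X$ replaced by this estimate.

*Step 2.* Draw $(G,\xi)$ from the density proportional to $L(\bar\xi,G)g(G)$ on $\mathcal B\times\Xi$. This is a finite mixture of log-concave densities.

*Step 3.* Return $(\Gamma(G),\xi)$ with probability

$$
\frac{h\{\Gamma(G),\xi\}\ \hat f(G)\ L\{\xi,\Gamma(G)\}}{2e^2NM\,g(G)\,L(\bar\xi,G)}\wedge1 .
$$

*Step 4.* Otherwise, go back to Step 2. After $\lceil4e^3NMK\rceil$ rejections, report failure.

**Theorem 2.** *For every instance of size at most $N$ and every $0<\varepsilon<1/2$, Algorithm 1 can be implemented in time $(NK/\varepsilon)^c$. Its output is within TV distance $\varepsilon$ of that of a procedure which fails with probability at most $\exp(-K/\mathrm{BF})$ and otherwise returns an exact draw from $\Pi$.*

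**Corollary 1.** *Draw the parameters from the prior, with $\mu$ arbitrary, and draw the data from the model. Fix $N$ in advance, and let $\widehat\Pi$ be the output law of Algorithm 1 with $K=1/\varepsilon$. The running time is $(N/\varepsilon)^c$, and*

$$
E\big[\mathrm{TV}(\widehat\Pi,\Pi)\,1\{\text{the instance has size at most }N\}\big]\le2\varepsilon .
$$

**Remark 2.** In BEQR with $\nu_1\ge u$ and $\nu_2\ge p-u$, each diagonal entry of $\Omega_l$ is $\psi_l$ divided by a chi-squared variable with at least one degree of freedom. The size bound therefore holds with probability $1-\varepsilon$ for an $N$ polynomial in $n,p,\nu_l,\kappa,R$ and $1/\varepsilon$. No relation between $n$ and $p$ is needed, and the algorithm uses no starting value.

## 4. Worst-case data

Ordinary quantile regression is a linear program. Adding a one-dimensional envelope makes posterior sampling intractable in the worst case.

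**Theorem 3.** *Fix $\tau$. Consider BEQR with $u=1$, $\nu_1=1$, $\nu_2=p-1$, $R=p$, either prior of Section 2, and the other hyperparameters fixed. Suppose that a randomized Turing machine samples the posterior, up to rounding to polynomially many digits, within TV distance $1/2$ on all rational data sets, in time polynomial in $N$ and the input length. Then $\mathrm{NP}=\mathrm{RP}$.*

In the proof, the check loss confines $\beta$ to a polytope, and the predictor likelihood rewards a large norm. Norm maximization over polytopes is a classical hard problem [8]. A quadratic loss cannot be used in this way.

**Theorem 4.** *Let the prior on $\Gamma$ be uniform, so that $h=h(\xi)$, with $\log h$ $N$-Lipschitz and $\sigma\ge1/N$ on $\Xi$. Suppose that*

$$
\log L(\xi,G)=-b(\sigma)-q(\alpha,G\eta)/\sigma,
$$

*where $b$ is $N$-Lipschitz and $q$ is a given convex quadratic with coefficients bounded by $N$. Then, for every instance of size at most $N$, the posterior can be sampled within TV distance $\varepsilon$ in time $(N/\varepsilon)^c$.*

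This includes Bayesian envelope mean regression with normal errors.

## 5. Misspecified errors

When the ALD is only a working likelihood, Theorem 2 remains valid, but nothing forces $\mathrm{BF}$ to be small. The next result gives a frequentist guarantee in this case, over a narrower range of dimensions. Let $C_*$ be a fixed constant, and let the observations be independent copies of

$$
Y=\alpha_0+\beta_0^T(X-\mu)+e,\qquad X\sim N_p(\mu,\Sigma),\qquad P(e\le0\mid X)=\tau .
$$

Assume the following.

(a) The eigenvalues of $\Sigma$ lie in $[1/C_*,C_*]$, and $\beta_0$ lies in a $u$-dimensional reducing subspace of $\Sigma$.

(b) The conditional density of $e$ given $X$ is bounded by $C_*$, is $C_*$-Lipschitz, and is at least $1/C_*$ at zero. Also, $E|e|\le C_*$.

(c) The BEQR prior is the uniform one, with $\nu_l\le C_*p$. The other hyperparameters, including $R$, are fixed, and $\|\beta_0\|+|\alpha_0|\le R-1$.

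**Theorem 5.** *Under (a)–(c), with $u$ fixed and $p\le n^{1/10}$, there is an algorithm with running time polynomial in $n$ whose output law satisfies $\mathrm{TV}(\widehat\Pi,\Pi)\to0$ in probability.*

The errors may be heteroskedastic, the eigenvalues may be tied, and $u$ may exceed the true envelope dimension. Thus the subspace need not be identified.

## 6. Discussion

Three questions remain. First, our proof gives $r(u)=\exp\{O(u^2\log u)\}$, and we do not know whether the average running time can be polynomial in $u$ as well. Second, it would be useful to know whether ridge laws of small order already give good proposals in practice. Third, the exponent $1/10$ in Theorem 5 has not been optimized. The complexity of sampling under a misspecified ALD, with $p$ proportional to $n$, is left open.

## Supplementary Material

### S1. Results used

We use the following published results.

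* **Colourful Carathéodory theorem [3].** If $D+1$ finite subsets of $\mathbb R^D$ each contain $0$ in their convex hull, then one point can be chosen from each so that $0$ is in the convex hull of the chosen points.
* **Interval splitting [23].** Given $d$ nonatomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $d$ intervals has measure $\theta$ under all of them.
* **Log-concave sampling and integration [1, 20].** Let $V$ be convex and $\Lambda$-Lipschitz on a ball of radius $\rho$ in $\mathbb R^D$. With a number of operations and evaluations of $V$ polynomial in $D,\Lambda\rho,1/\varepsilon$, one can sample from the density proportional to $e^{-V}$ within TV distance $\varepsilon$. One can also estimate $\int e^{-V}$ within a factor $1\pm\varepsilon$, with probability $1-\varepsilon$.
* **Monotone one-in-three satisfiability [22].** Given triples of distinct indices, it is NP-complete to decide whether some sign vector sums to $-1$ on every triple.

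### S2. Proof of Theorem 1

The first lemma iterates the barycentric spanner construction of [2].

**Lemma 1.** *Given finitely many $v_j\in\mathbb R^k$ and an integer $\ell\ge1$, there is a set $B$ of at most $k\ell$ indices with the following property. Whenever $\sum_{j\notin B}|c_j|\le\ell$, the vector $\sum_{j\in B}v_j+\sum_{j\notin B}c_jv_j$ is a nonnegative combination of $(v_j)_{j\in B}$.*

*Proof.* Choose from the vectors a basis of their span with maximal volume. By Cramer's rule, every vector has coordinates in $[-1,1]$ in this basis. Remove the basis and repeat, $\ell$ times in all, and let $B$ contain the removed indices. Averaging the $\ell$ representations expresses each $v_j$, $j\notin B$, with coefficients in $[-1/\ell,1/\ell]$. The claim follows. ∎

We call $B$ an $\ell$-*spanner*. Every superset of $B$ has the same representation property.

Write $G_j\in\mathbb R^u$ for the rows of $G$, and set $k=3u(u+1)/2$. Define

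$$
T_j(z)=\big(zz^T,\ (\psi_1+s_j)zz^T,\ (\psi_2+s_j)^{-1}zz^T\big)\in\mathbb R^k,
$$

$$
T(G)=\sum_jT_j(G_j)=(G^TG,\ G^TS_1G,\ G^TS_2^{-1}G).
$$

Note that $T_j(\sqrt w\,z)=wT_j(z)$ for $w\ge0$. Put $m=k+2$ and $d=2m(k+1)$, and define

$$
\ell_i=2dm^2+mk\sum_{l=i+1}^m\ell_l\quad(i=m,\dots,0),\qquad r=mk\sum_{i=0}^m\ell_i .
$$

Fix $x\in\mathcal S_{\varepsilon_0}$ and $\delta=N^{-c_1}$, where $c_1$ is sufficiently large compared with $c_0$. For each $J$ with $|J|\le r$, minimize

$$
\sum_{j\notin J}\big[\mathrm{tr}\{P_j(x_jx_j^T+\delta I)\}-\log|P_j|\big]
$$

over precisions of the form (3.2). The objective is coercive in $(P_j)_{j\notin J}$, so a minimizer exists. Let $\gamma_J$ be the corresponding normal law of the rows outside $J$, and let $H_J$ be its differential entropy. We complete a draw from $\gamma_J$ by setting the rows in $J$ to zero.

Stationarity gives

$$
\sum_{j\notin J}\mathrm{tr}\{P_j'(x_jx_j^T+\delta I-P_j^{-1})\}=0
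$$

for every family $(P_j')$ of the linear form in (3.2). Consequently,

$$
\Big\|E_{\gamma_J}T+\sum_{j\in J}T_j(x_j)-T(x)\Big\|\le CN^2\delta\le\varepsilon_0/4.\tag{S1}
$$

The choice $P_j'=I$ gives $\sum_j\mathrm{tr}P_j^{-1}\le C$. The choice $P_j'=P_j$ gives $\sum_j(x_j^TP_jx_j+\delta\,\mathrm{tr}P_j)=u(p-|J|)$. Writing $\gamma_J$ also for its density, we obtain

$$
N^{-c}I\preceq P_j\preceq N^cI,\qquad \gamma_J\{(x_j)_{j\notin J}\}\ge e^{-H_J}.\tag{S2}
$$

**Lemma 2.** *With $H_*=\min_{|J|\le r}H_J$,*

$$
\mathrm{vol}\{G:\|T(G)-T(x)\|\le\varepsilon_0\}\ge N^{-c}e^{H_*}.
$$

*Proof.* We splice draws from several $\gamma_J$ into a point of this set, and then count the possible splicings.

*Step 1: pools of draws.* Let $\phi_{Jj}$ be the negative log density of row $j$ under $\gamma_J$, and put

$$
D_J(y)=\Big(T(y)-E_{\gamma_J}T,\ \sum_{j\notin J}\phi_{Jj}(y_j)-H_J\Big)\in\mathbb R^{k+1}.
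$$

This vector has mean zero and second moment at most $N^c$. For each of the at most $N^c$ sets $J$, draw an independent pool of $N^{c_2}$ samples from $\gamma_J$, with $c_2$ large. By Chebyshev's inequality, chi-squared tail bounds and (S2), the following statements hold together with probability at least $1/2$:

* Every pool average $\bar D_J$ has norm at most $\varepsilon_0/4$.
* Every row $j\notin J$ of every sample in pool $J$ satisfies $|\phi_{Jj}(y_j)|\le C\log N$.

We work on this event. By Carathéodory's theorem, each pool contains at most $m$ *representatives* whose values of $D_J$ have $\bar D_J$ in their convex hull.

*Step 2: disjoint spanners.* Let $B_0$ be an $\ell_0$-spanner of $(T_j(x_j))_{j\le p}$. For $i=1,\dots,m$, put $J_i=B_0\cup\dots\cup B_{i-1}$. For each representative $y$ of pool $J_i$, take an $\ell_i$-spanner of $(T_j(y_j))_{j\notin J_i}$, and let $B_i$ be the union of these spanners. The sets $B_i$ are disjoint, $|B_i|\le mk\ell_i$, and $|J_i|\le r$.

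Apply the colourful Carathéodory theorem in $\mathbb R^{k+1}$. It gives a representative $y^i$ from each pool $J_i$, and convex weights $\lambda_i$, such that $\sum_i\lambda_i\{D_{J_i}(y^i)-\bar D_{J_i}\}=0$. Write $\phi^i_j=\phi_{J_ij}(y^i_j)$. By (S1),

$$
\Big\|\sum_i\lambda_i\Big\{T(y^i)+\sum_{j\in J_i}T_j(x_j)\Big\}-T(x)\Big\|\le\frac{\varepsilon_0}2,\qquad
\sum_i\lambda_i\sum_{j\notin J_i}\phi_j^i\ge H_*-1.\tag{S3}
$$

*Step 3: dividing the other rows.* Let $\mathcal I$ be the complement of $B_0\cup\dots\cup B_m$. For $j\in\mathcal I$, stack the vectors $(T_j(y_j^i),\phi_j^i)$, $i\le m$, into $v_j\in\mathbb R^{m(k+1)}$.

We construct weight vectors $w^1,\dots,w^m\in[0,1]^{\mathcal I}$, whose supports partition $\mathcal I$, and a set $E\subset\mathcal I$ with $|E|\le2dm$. All weights outside $E$ will be $0$ or $1$, and

$$
\sum_{j\in\mathcal I}w_j^iv_j=\lambda_i\Big(\sum_{j\in\mathcal I}v_j-\sum_{j\in E}c_j^iv_j\Big),\qquad 0\le c_j^i\le m.\tag{S4}
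$$

Process the indices $i$ in increasing order of $\lambda_i$. Let $\mathcal R$ be the set of unassigned rows, and let $\Lambda$ be the total weight of the unprocessed indices. The largest weight comes last, so $\Lambda\ge1/m$ at the start of every step. We maintain the identity

$$
\sum_{j\in\mathcal R}v_j=\Lambda\sum_{j\in\mathcal I}v_j-\sum_{j\in E}c_jv_j,\qquad 0\le c_j\le1,\tag{S5}
$$

starting from $\mathcal R=\mathcal I$ and $E=\emptyset$.

Represent the rows of $\mathcal R$, in order, by consecutive unit intervals. Apply interval splitting with $\theta=\lambda_i/\Lambda$ to the normalized nonzero positive and negative parts of the coordinates of $v_j$. There are at most $d$ such measures. Let $w_j^i$ be the fraction of interval $j$ that is selected; for the last index, select everything. At most $2d$ of these weights are fractional, and

$$
\sum_jw_j^iv_j=(\lambda_i/\Lambda)\sum_{j\in\mathcal R}v_j .
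$$

This gives (S4) with $c_j^i=c_j/\Lambda$. Remove the entire support of $w^i$ from $\mathcal R$, and add its fractional rows to $E$. Identity (S5) persists: the old coefficients are multiplied by $1-\theta$, and the new ones are $1-w_j^i$.

*Step 4: splicing.* Define a matrix $G$ as follows. On the support of $w^i$, put $G_j=(w_j^i)^{1/2}y_j^i$. On $B_i$, $i\ge1$, take multiples of the rows of $y^i$ such that

$$
\sum_{j\in B_i}T_j(G_j)=\lambda_i\Big\{\sum_{j\in B_i\cup\dots\cup B_m}T_j(y_j^i)+\sum_{j\in E}c_j^iT_j(y_j^i)\Big\}.
$$

Lemma 1 permits this, because inside the braces the coefficients outside $B_i$ sum to at most $mk\sum_{l>i}\ell_l+2dm^2=\ell_i$. By (S4), the rows taken from $y^i$ contribute exactly $\lambda_iT(y^i)$ to $T(G)$.

On $B_0$, take multiples of the rows of $x$ whose total contribution is $\sum_i\lambda_i\sum_{j\in J_i}T_j(x_j)$. Lemma 1 applies again, since the coefficients equal one on $B_0$ and sum to at most $\ell_0$ elsewhere. By (S3), $\|T(G)-T(x)\|\le\varepsilon_0/2$.

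Let $U=B_0\cup\dots\cup B_m\cup E$, so that $|U|\le C$. Every row outside $U$ is an unmodified row $y_j^{i(j)}$. The $\phi$-coordinates of (S4), together with (S3) and $|\phi_j^i|\le C\log N$, give

$$
\sum_{j\notin U}\phi_j^{i(j)}\ge H_*-C\log N.\tag{S6}
$$

*Step 5: counting.* A *recipe* specifies the sets $J_1,\dots,J_m$ and $U$, the positions of $y^1,\dots,y^m$ in their pools, and the map $j\mapsto i(j)$. This map is determined by the processing order and a bounded number of interval endpoints. There are therefore at most $N^c$ recipes.

For a fixed recipe, the random vector $z=(y_j^{i(j)})_{j\notin U}$ has independent rows, and its density is $\exp\{-\sum_{j\notin U}\phi_{J_{i(j)}j}(z_j)\}$. Let $\mathcal A_U$ be the projection of the compact set $\{G:\|T(G)-T(x)\|\le\varepsilon_0/2\}$ onto the rows outside $U$.

By Step 4, with probability at least $1/2$, some recipe gives a point $z\in\mathcal A_U$ at which its density is at most $N^ce^{-H_*}$. One fixed recipe must do so with probability at least $N^{-c}$. For that recipe, $\mathrm{vol}(\mathcal A_U)\ge N^{-c}e^{H_*}$, where a nonempty zero-dimensional set has volume one.

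Above each point of $\mathcal A_U$, the rows in $U$ can range over a ball of radius $N^{-c}$ while $\|T(G)-T(x)\|\le\varepsilon_0$. This ball has bounded dimension, so Fubini's theorem completes the proof. ∎

*Proof of Theorem 1.* We have

$$
F\{\Gamma(G)\}=|G^TG|^{a_1+a_2}\,|G^TS_1G|^{-a_1}\,|G^TS_2^{-1}G|^{-a_2}.
$$

Near $T(x)$, the logarithm of this expression is an $N^c$-Lipschitz function of $T(G)$. For large $c_0$, the set in Lemma 2 therefore lies in $\mathcal S_{2\varepsilon_0}$, and on it $F\{\Gamma(G)\}\ge e^{-1}F\{\Gamma(x)\}$.

The image of Lebesgue measure under $G\mapsto G^TG$ has density proportional to $|G^TG|^{(p-u-1)/2}$. Hence $\mathrm{vol}(\mathcal S_{2\varepsilon_0})\le C\,\mathrm{vol}(\mathcal S_{\varepsilon_0})$. The polar factorization and Lemma 2 give

$$
Z_X\ge C^{-1}\int_{\mathcal S_{2\varepsilon_0}}F\{\Gamma(G)\}\,dG\ge N^{-c}e^{H_*}F\{\Gamma(x)\}.
$$

Thus $f(x)\le N^ce^{-H_*}$. Take $J$ attaining $H_*$, and complete $\gamma_J$ with standard normal rows on $J$. By (S2), the resulting ridge law has density at least $C^{-1}e^{-H_*}$ at $x$.

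It remains to make the list finite. For each $J$, the families $(P_j)_{j\notin J}$ in (3.2) lie in a linear space of dimension at most $k$. In an orthonormal basis of this space, take a grid of sufficiently small mesh $N^{-c}$. Retain the points that satisfy the precision bounds in (S2) up to a factor of two. Moving to the nearest grid point changes the log density at $x$ by at most one. The list of all retained laws has at most $N^c$ members and does not depend on $x$. Its average density satisfies $f\le N^cg$. ∎

### S3. Proofs of Theorem 2, Corollary 1 and Remark 1

*Theorem 2.* By Theorem 1, the importance weight in Step 1 has mean $Z_X$ and lies in $[0,MZ_X]$. An average of $CM\log(1/\varepsilon)$ weights is within a factor of two of $Z_X$, except with probability $\varepsilon/2$. Assume that this holds, and suppose first that Step 2 is exact.

On the support of $f$, we have $\|G-\Gamma(G)\|\le\varepsilon_0\le1/N$. Hence $L\{\xi,\Gamma(G)\}\le e^2L(\bar\xi,G)$, and the ratio in Step 3 is at most one. An accepted pair has density proportional to $h\{\Gamma(G),\xi\}L\{\xi,\Gamma(G)\}f(G)$, so the output has law $\Pi$.

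The normalizing constant in Step 2 is at most $eZ_{\rm env}\mathrm{BF}$. Each trial is therefore accepted with probability at least $(4e^3NM\,\mathrm{BF})^{-1}$. All trials fail with probability at most $e^{-K/\mathrm{BF}}$.

The proposal has at most $N^c$ components, indexed by a box and a ridge law. In each component, $\xi$ is uniform on the box, and $G$ has a concave $N^c$-Lipschitz log density on $\mathcal B$. By Section S1, we can estimate the component weights and draw from the components with total TV error $\varepsilon/2$ over all trials, in time $(NK/\varepsilon)^c$. ∎

*Corollary 1.* Let $P_0$ be the marginal law of the centered predictors under the uniform prior. The joint density of the data, relative to $P_0$ and the dominating measure for the responses, is $Z_{\rm env}$. Since $L$ integrates to one over the responses, $E[\mathrm{BF}\,1\{\text{size}\le N\}]\le1$. Now use

$$
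\mathrm{TV}(\widehat\Pi,\Pi)\le\varepsilon+e^{-K/\mathrm{BF}}\le\varepsilon+\mathrm{BF}/K. \qquad∎
$$

*Remark 1.* Only the bound on $h$ for the matrix normal prior needs an argument. Under the uniform prior, $A$ has the matrix Cauchy density $b_{p,u}|I+A^TA|^{-p/2}$. Stirling's formula gives $b_{p,u}\ge p^{-c}\{p/(2\pi e)\}^{up/2}$. Each eigenvalue $t$ of $A^TA$ satisfies

$$
(1+t)^{p/2}e^{-t/(2\kappa)}\le e^{1/(2\kappa)}(\kappa p/e)^{p/2}.
$$

The ratio of the matrix normal density to the matrix Cauchy density is thus at most $p^c(2\pi\kappa)^{u^2/2}e^{u/(2\kappa)}$. ∎

### S4. Proof of Theorem 3

Take an instance of monotone one-in-three satisfiability with $d$ variables and at least one triple. Let $p=d+1$, with coordinate vectors $e_0,\dots,e_d$. In this section, "polynomial" refers to the size of this instance.

*The data.* Form a list of pairs $(x,y)$ that contains:

* $(e_i,1)$ and $(e_i,-1)$, for $1\le i\le d$;
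* two copies of $(e_0,1/2)$;
* two copies of $(e_i+e_j+e_k,-1)$, for each triple $\{i,j,k\}$.

A *neutral pair* at $x$ consists of $(x,3)$ and $(x,-3)$. Its absolute loss is $2\max(3,|x^T\beta|)$. For each triple, add neutral pairs at the other three vectors $e_i\pm e_j\pm e_k$. This makes $\sum xx^T$ diagonal with even entries. Add neutral pairs at coordinate vectors until it is a multiple of $I$. Finally, multiply every $(x,y)$ with $x=e_0$ by $1+\zeta$, where the rational number $\zeta\in(0,1)$ is chosen below.

For each of the $n_1$ listed pairs, create the two observations $(x,y)$ and $(-x,-y)$. Their joint check loss is

$$
\max(|y-x^T\beta|,|\alpha|)+(1-2\tau)\alpha .
$$

Add $\lceil(n_1+1)/\min(\tau,1-\tau)\rceil$ observations $(0,0)$, giving $n_0$ observations in all. The design is centered. The total check loss is a constant plus a function

$$
\mathcal E(\alpha,\beta)\ge|\alpha|+|\beta_0-\tfrac12|+\sum_{i\ge1}(|\beta_i|-1)_++\sum_{\{i,j,k\}}|\beta_i+\beta_j+\beta_k+1| .
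$$

Moreover, $\mathcal E=0$ when $\alpha=0$, $\beta_0=1/2$ and $(\beta_1,\dots,\beta_d)$ is a satisfying sign vector. Repeat the whole data set $t$ times.

*The posterior.* Let $z$ be the square of coordinate $0$ of $\Gamma$, so that $z=\beta_0^2/\|\beta\|^2$. Put $\chi=\{1+\zeta-(1+\zeta)^{-1}\}^2$. Direct calculation gives

$$
(\Gamma^TS\Gamma)(\Gamma^TS^{-1}\Gamma)=1+\chi z(1-z).
$$

By (2.1), the posterior given $\sigma$ has density proportional to $\exp(-tV_\sigma+b)$ with respect to the prior given $\sigma$, where

$$
V_\sigma=\mathcal E/\sigma+\tfrac{n_0}2\log\{1+\chi z(1-z)\}.
$$

The term $b$ accounts for $\psi_l$ and $\nu_l$. It is bounded by a polynomial that does not depend on $t$, because replacing $S_l$ by $S$ changes each logarithm in (2.1) by $O(1/t)$.

Choose an inverse-polynomial $\zeta$ with $Rn_0\chi\le1/(100d)$, and put $\gamma=\chi/(5000d^2)$. Suppose that the instance is satisfiable. At a solution, $z=z_*=1/(1+4d)$, and $V_\sigma$ takes a value $V_*\le n_0\chi/8$ that does not depend on $\sigma$.

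A neighborhood of the solution with inverse-polynomial radius has $V_\sigma\le V_*+\gamma/2$. Under either prior, its conditional mass is at least $\exp(-\text{polynomial})$, uniformly in $\sigma\in[1/R,R]$. For a sufficiently large polynomial $t$, the event $\{V_\sigma\le V_*+\gamma\}$ therefore has posterior probability at least $0.9$.

*Decoding.* On this event, $\mathcal E\le R(V_*+\gamma)\le1/(100d)$. Any one triple then forces $\sum_{i\ge1}\beta_i^2\ge0.99^2/3$, so $z\le0.45$. On $[0,0.45]$, the second term of $V_\sigma$ has derivative at least $\chi/20$ in $z$. Hence $z\le z_*+20\gamma/\chi$, which implies $1/z-1\ge4d-0.1$. It follows that

$$
\sum_{i\ge1}\beta_i^2=\beta_0^2(1/z-1)\ge d-0.1 .
$$

Since $|\beta_i|\le1+1/(100d)$ for all $i\ge1$, each of these $|\beta_i|$ exceeds $0.9$. The signs of the $\beta_i$ thus sum to within $0.31$ of $-1$ on every triple, and so they form a satisfying assignment.

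A sampler with TV error $1/2$ finds such an assignment with probability at least $0.4$, and the assignment can be verified. The regression instance has polynomial size, so $\mathrm{NP}=\mathrm{RP}$. ∎

### S5. Proof of Theorem 4

The next lemma uses the technique of Barvinok [4] for integrating polynomials in a fixed number of quadratic forms.

**Lemma 3.** *Fix $k$. Let $Q=(Q_1,\dots,Q_k)$ consist of polynomials of degree at most two on $\mathbb R^D$, with $D$ and all coefficients bounded by $N$. Let $\varphi:\mathbb R^k\to\mathbb R$ be $N$-Lipschitz and computable in time $N$. On a centered ball of radius at most $N$, one can integrate $e^{\varphi\circ Q}$ within a factor $1\pm\varepsilon$, and sample from it within TV distance $\varepsilon$, in time $(N/\varepsilon)^{c(k)}$.*

*Proof.* Approximate $\varphi$ uniformly by a Bernstein polynomial on a cube that contains the range of $Q$, and compose with a Taylor polynomial of the exponential. This gives a $k$-variate polynomial of degree $(N/\varepsilon)^{c(k)}$ that approximates $e^\varphi$ with relative error $\varepsilon$. It remains to integrate monomials in $Q$.

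Write $\sum_lt_lQ_l(x)=x^TA_tx+b_t^Tx+c_t$. For a standard normal vector $W$ and a formal variable $z$,

$$
E\exp\Big\{\sum_lt_lQ_l(zW)\Big\}=|I-2z^2A_t|^{-1/2}\exp\{c_t+\tfrac12z^2b_t^T(I-2z^2A_t)^{-1}b_t\}.
$$

This series has $k+1$ variables. Its coefficients up to polynomial order are computable in polynomial time from the series for the log determinant and the inverse. They give the Gaussian integral of every homogeneous part of each monomial in $Q$. Polar coordinates convert these into integrals over a ball.

To sample, draw the coordinates in turn. Given the first $i-1$, the remaining ones lie in a ball of some radius $\rho$. Write $x_i=\rho\sin\theta$. The density of $\theta$ is proportional to $\cos^{D-i+1}\theta$ times an average of $e^{\varphi\circ Q}$ over a ball of radius $\rho\cos\theta$. This average is computable as above, and its logarithm is $N^c$-Lipschitz in $\theta$. A histogram on a polynomial grid therefore approximates the conditional law within TV distance $\varepsilon/D$. ∎

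*Proof of Theorem 4.* Partition $\Xi$ into boxes of diameter $\varepsilon N^{-c}$, and replace $\xi$ in $h$ and $L$ by the center of its box. This changes the posterior by $O(\varepsilon)$ in TV.

Fix a box. On $\{\Gamma^T\Gamma=I\}$, the function $\log(FL)$ agrees with a function $\Phi(G)$ that is $N^c$-Lipschitz in $T(G)$ and $q(\alpha,G\eta)$. To obtain $\Phi$, replace the eigenvalues in the two determinants of (2.1) by their maxima with $1/(2N)$. Let $\Lambda_0=N^c$ bound the Lipschitz constant of $\Phi$ on $\mathcal B$, for all boxes.

Put $e(G)=\|G^TG-I\|$, and apply Lemma 3 to $\exp\{\Phi(G)-\Lambda e(G)\}$ on $\mathcal B$. Since $\|G-\Gamma(G)\|\le e(G)$, the image of this measure under $\Gamma(\cdot)$ has density between $e^{\Phi(\Gamma)}I(\Lambda+\Lambda_0)$ and $e^{\Phi(\Gamma)}I(\Lambda-\Lambda_0)$, where $I(\lambda)=\int_{\mathcal B}\exp\{-\lambda e(G)\}\,dG$.

For $t\le1$, the set $\{e(G)\le t\}$ contains a ball of radius $t/C$. Therefore

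$$
0\le-(\log I)'(\lambda)\le2t+C(C/t)^{pu}e^{-\lambda t}.
$$

With $t=\varepsilon/\Lambda_0$ and $\Lambda=(N/\varepsilon)^c$, the two density bounds differ by a factor $1+O(\varepsilon)$. Choose a box using the computed integrals and the values of $h$. Then draw $\xi$ uniformly in that box, draw $G$ by Lemma 3, and return $(\Gamma(G),\xi)$. ∎

### S6. Proof of Theorem 5

Constants here may also depend on $C_*$, $\tau$ and the fixed hyperparameters. All statements hold with probability tending to one.

Let $R_n(\theta)$ be the total check loss at $\theta=(\alpha,\beta)$. The true value in these coordinates is $\theta_0=(\alpha_0+\beta_0^T(\bar X-\mu),\beta_0)$. Put $\lambda=p\log^2n$ and $\varrho=(\lambda/n)^{1/2}$.

*A quadratic approximation.* First center the predictors at $\mu$, and put $\tilde X_i=(1,X_i-\mu)$. By Knight's identity [18], the increase in the loss under a displacement $\Delta$ from the truth is $-W^T\Delta+\sum_im_i(\Delta)$, where

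$$
W=\sum_i(\tau-1\{e_i<0\})\tilde X_i,\qquad
m_i(\Delta)=\int_0^{\Delta^T\tilde X_i}(1\{e_i\le s\}-1\{e_i\le0\})\,ds .
$$

We have $\|W\|=O_P(\sqrt{np})$. Let $H=E\{f_{e\mid X}(0)\tilde X\tilde X^T\}$, whose eigenvalues are bounded above and away from zero. For $\|\Delta\|\le4\varrho$, assumption (b) gives $Em_i=\Delta^TH\Delta/2+O(\varrho^3)$. Since $0\le m_i\le|\Delta^T\tilde X_i|\,1\{|e_i|\le|\Delta^T\tilde X_i|\}$, it also gives $Em_i^l\le l!\,C^l\varrho^{l+1}$ for $l\ge2$.

Apply Bernstein's inequality on a net of mesh $n^{-3}$ and size $n^{Cp}$. The functions involved are $Cn^2$-Lipschitz, so the bound extends to the whole ball. Uniformly there, the increase in the loss differs from $-W^T\Delta+n\Delta^TH\Delta/2$ by at most

$$
\delta_n=C\{(n\varrho^3p\log n)^{1/2}+\varrho\,p\log n+n\varrho^3\}\le C\lambda^{5/4}n^{-1/4}.
$$

Recentering at $\bar X$ is a linear change of variables that differs from the identity by $o(1)$ in operator norm. Thus, on $\|\theta-\theta_0\|\le3\varrho$, the loss $R_n$ is within $\delta_n$ of a quadratic $q$ with Hessian at least $nI/C$. Moreover, $R_n(\theta)-R_n(\theta_0)\ge\lambda/C$ on $\|\theta-\theta_0\|=\varrho$. By convexity, the same holds outside this sphere.

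Compute a minimizer $\hat\theta$ of $R_n$, to within additive error one, by convex programming. It lies within $\varrho$ of $\theta_0$. Let $\hat q$ be the quadratic that interpolates $R_n$ at $\hat\theta$, at $\hat\theta\pm\varrho b_i$, and at $\hat\theta+\varrho(b_i+b_j)$ for $i<j$, where the $b_i$ are the coordinate vectors. In the variable $(\theta-\hat\theta)/\varrho$, the coefficients of $\hat q-q$ are $O(\delta_n)$. Hence $\hat q$ is convex, and

$$
\sup_{\|\theta-\theta_0\|\le\varrho}|\hat q(\theta)-R_n(\theta)|\le Cp\,\delta_n\le Cp^{9/4}n^{-1/4}\log^{5/2}n\to0.\tag{S7}
$$

In particular, $\hat q(\theta)-\hat q(\theta_0)\ge\lambda/C$ outside this ball as well.

*Prior mass.* Let $\Gamma_0$ be an orthonormal basis of the reducing subspace in (a). We have $\|S/n-\Sigma\|_{\rm op}=O_P(\sqrt{p/n})$. Uniformly in $\Gamma$,

$$
\log F(\Gamma)=\text{constant}-\tfrac n2\log D(\Gamma)+O(p),\qquad D(\Gamma)=|\Gamma^TS\Gamma|\,|\Gamma^TS^{-1}\Gamma| .
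$$

Here $1/D(\Gamma)=\prod_i(1-r_i^2)$, where the $r_i$ are the at most $u$ sample canonical correlations between $\Gamma^TX$ and $\Gamma_\perp^TX$. Hence $D\ge1$ everywhere, while $\log D=O_P(p/n)$ uniformly within distance $1/n$ of $\Gamma_0$. It follows that, given the predictors and any $\sigma$, the prior mass of $\{\|\theta-\theta_0\|\le1/n\}$ is at least $e^{-Cp\log n}$. On this set, $R_n$ and $\hat q$ vary by $o(1)$.

*Conclusion.* Let $\tilde\Pi$ be the posterior with $R_n$ replaced by $\hat q$. Given any $\sigma\in[1/R,R]$, both $\Pi$ and $\tilde\Pi$ assign mass at most $\exp(Cp\log n-\lambda/C)\to0$ to $\{\|\theta-\theta_0\|>\varrho\}$. Together with (S7), this gives $\mathrm{TV}(\Pi,\tilde\Pi)\to0$.

Since $E|e|\le C_*$, the coefficients of $\hat q$ are polynomially bounded in $n$. Theorem 4 therefore samples $\tilde\Pi$ within TV distance $1/n$ in polynomial time. ∎
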